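# Joint Design for RIS-Aided One-Bit Federated Edge Learning With Fixed Antenna Count and Bounded Dynamic Range: Exact Approximation Exponents Under Randomized ETH

Claude

*Autonomous unpublished manuscript*

***Abstract*— For one-bit federated edge learning (FEEL) assisted by a reconfigurable intelligent surface (RIS), Li, Wang, Zhang and Wu choose sub-bands, powers and RIS phases to minimize a factor $b$ in a convergence bound. This amounts to maximizing the effective number of votes $V=b^{-2}$. Their alternating method has no approximation guarantee. We determine the best worst-case exponent achievable in polynomial time when the number of receive antennas is fixed and the nonzero coefficients of each cascaded channel have bounded dynamic range. Suppose there are $K$ devices and $L$ elements, and each nonzero channel covers at least a fraction $\nu$ of the surface. We give a randomized algorithm that approximates $V$ within**
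$$O\big(\min\{(K/\nu^2)^{1/3},\;K^{2/5},\;(L/\nu)^{1/2},\;L^{2/3}\}\big).$$
**Under the randomized Exponential Time Hypothesis (ETH), the exponent is optimal in every polynomial scaling of $K$, $L$ and $\nu$. The threshold is thus $\min\{K^{1/3},L^{1/2}\}$ for constant-modulus channels, and rises to $\min\{K^{2/5},L^{2/3}\}$ when elements may be blocked. The lower bound needs only one antenna and channel coefficients $0,\pm1$. It uses adversarial channels on quasi-polynomially many sub-bands.**

***Index Terms*— Federated edge learning, SignSGD, reconfigurable intelligent surface, OFDMA, hardness of approximation.**

## I. Introduction

In SignSGD with majority vote [2], devices upload the signs of their gradients and a base station (BS) returns the majority. On a wireless uplink some signs arrive flipped [3], so the quality of the vote depends on how many devices can be heard reliably. A RIS can raise this number. Under orthogonal frequency division multiple access (OFDMA), however, one phase configuration must serve every sub-band. The best phases depend on the assigned sub-bands, and the best sub-bands depend on the phases. This paper measures the computational cost of that coupling.

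### A. State-of-the-Art

Li *et al.* [1] bounded the convergence of RIS-aided SignSGD in terms of the bit error rates. They minimized the bound by alternating among sub-band assignment, power allocation and phase design. Related joint designs appear in [4]–[6].

Rigorous results are known for parts of the problem. Joint subcarrier and power allocation without a RIS is NP-hard in several formulations [7]. A positive semidefinite form in unit-modulus variables can be maximized within a constant factor [8], as can the gain of a single user with discrete phases [9]. Rate guarantees for power-based phase selection with a fixed precoder are studied in [10]. We know of no published approximation guarantee, or polynomial hardness factor, for the joint problem of [1].

The closest mathematical work lies outside communications. Chan, Papailiopoulos and Rubinstein [11] approximate sparse principal component analysis within $n^{1/3}$, where $n$ is the total number of available vectors. They do not obtain a matching lower bound. Dinur and Manurangsi [12] prove almost linear ETH-hardness for binary constraint systems with large alphabets. Their result concerns exact pairwise agreement, whereas a RIS can profit from a superposition of many inconsistent choices.

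### B. Motivations and Contributions

A practical BS has few antennas (five in the experiments of [1]). The elements of one surface also experience similar path loss unless they are blocked. We ask how well the design problem can be solved under these two restrictions. Our contributions are as follows.

- We give a polynomial-time algorithm with the ratio stated in the abstract, for fixed antenna count and bounded dynamic range. The ratio does not depend on the number of sub-bands. For the Rician model of [1] it is $\min\{K^{1/3},L^{1/2}\}$ up to a logarithmic factor, with high probability.
- Under randomized ETH, we prove that no polynomial-time algorithm improves the worst-case exponent, for any polynomial scaling of the surface size and the visible fraction. The hard instances have a single antenna and a surface with fewer elements than there are devices.
- To obtain the exact exponents, we prove a soundness lemma in which each constraint group may hold a long list of answers. We then convert partial assignments into channels by a first-hit sampling rule.

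Several ingredients are borrowed. Steering the RIS to one link is the analogue of the best-column rule in [11]. Labelling large clause sets by their satisfying assignments follows [12], [13], and replicating clauses is in the spirit of [14]. The list lemma uses the container method [15], as applied to clique testing in [16]. The first-hit rule is a form of min-wise hashing [17].

Section II gives the model and Section III states the results. Section IV describes the algorithm, Section V constructs the hard instances, and Section VI concludes. Proofs are in the appendices.

*Notations:* Channels $\mathbf a$ are row vectors and RIS configurations are column vectors. The *polydisc* is $\{\mathbf x\in\mathbb C^L:|x_l|\le1\ \forall l\}$. A *random sign* is uniform on $\{\pm1\}$.

## II. Learning and Communication Models

### A. SignSGD-Based Learning Model

There are $K$ devices, of which $K_c$ are active. The BS decodes each transmitted sign and takes a coordinate-wise majority. Let $\Pi_k$ be one minus twice the bit error rate of device $k$, with $\Pi_k=0$ if it is silent. The radio design enters the convergence bound of [1, Theorem 2] only through
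$$b=\frac{\sqrt{K_c}}{\sum_k\Pi_k},$$
which multiplies the gradient-noise term. Error-free links give $b^{-2}=K_c$, so we call $V=b^{-2}$ the *effective number of votes*.

### B. RIS-Assisted Communication Model

The BS has $J$ antennas, the RIS has $L$ elements, and there are $M$ sub-bands. A *link* is a device–sub-band pair $e=(k,m)$. We absorb the power budget and the noise variance into the channels. Link $e$ then has gain
$$\gamma_e(\boldsymbol\phi)=\|\mathbf B_e\boldsymbol\phi+\mathbf d_e\|_2^2,\qquad |\phi_l|=1 .$$
Here $\mathbf B_e\in\mathbb C^{J\times L}$ is the cascaded channel, proportional to $\mathbf G_{k,m}\mathrm{diag}\{\mathbf h^r_{k,m}\}$ in the notation of [1], and $\mathbf d_e$ is the direct channel. If device $k$ uses link $e$ with power $p_k$, binary phase shift keying gives
$$\Pi_k=\operatorname{erf}\Big(\sqrt{p_k\gamma_e(\boldsymbol\phi)}\Big).$$

### C. Problem Formulation

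A *matching* is a set of links with distinct devices and distinct sub-bands. Problem $(\mathcal P)$ of [1] is equivalent to
$$V^*=\max\ \frac{(\sum_k\Pi_k)^2}{\|\mathbf p\|_0}\tag{1}$$
over matchings, unit-modulus $\boldsymbol\phi$, and powers $\mathbf p\ge0$ with $\sum_kp_k=1$.

An algorithm has *ratio* $\rho$ if, with probability at least $2/3$, it returns a design with $V\ge V^*/\rho$. Its ratio for $b$ is then $\sqrt\rho$.

*Remark 1:* Alternating optimization has no finite ratio, even with exact block updates. Take one device and two sub-bands, with channels $\epsilon(1,1)$ and $(1,-1)$. The first sub-band together with $\boldsymbol\phi=(1,1)^T$ is optimal in every block. It gives $V=O(\epsilon^2)$, while $V^*>0.9$.

## III. Approximation Threshold Analysis

### A. Assumptions and Preliminaries

*Definition 1:* An instance has *fill factor* at least $\nu\in(0,1]$ and *dynamic range* at most $\kappa\ge1$ if every nonzero row $\mathbf a$ of every $\mathbf B_e$ satisfies
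$$\|\mathbf a\|_1\ge\nu L\|\mathbf a\|_\infty,\qquad \|\mathbf a\|_\infty\le\kappa|a_l|\quad\text{whenever }a_l\ne0 .\tag{2}$$

Path losses may differ arbitrarily between rows, and direct channels are unrestricted. Constant-modulus channels have $\nu=\kappa=1$. When $\kappa$ is bounded, the fill factor is, up to a constant, the fraction of unblocked elements.

*Assumption 1 (Randomized ETH [18]):* No bounded-error randomized algorithm decides satisfiability of 3-CNF formulas with $n_0$ clauses in time $2^{o(n_0)}$.

Both bounds are proved through the following index, where $\mathcal T$ ranges over nonempty matchings:
$$h(\boldsymbol\phi)=\max_{\mathcal T}\ \min\Big\{|\mathcal T|,\ \min_{e\in\mathcal T}\gamma_e(\boldsymbol\phi)\Big\}.\tag{3}$$
It is computed by finding a maximum matching at each of the $KM$ gain thresholds.

*Lemma 1:* Every design with phases $\boldsymbol\phi$ has $V\le\sum_k\Pi_k^2\le3h(\boldsymbol\phi)$. Equal powers on a maximizer of (3) give $V\ge0.7\,h(\boldsymbol\phi)$.

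*Proof:* See Appendix A.

### B. Matching Upper and Lower Bounds

*Theorem 1 (Achievable ratio):* Let $\bar\kappa=\min\{\kappa,1/\nu\}$. On every instance satisfying (2), Algorithm 1 has ratio $O(J\rho)$, where
$$\rho=\min\Big\{(K/\nu^2)^{1/3},\ (\kappa K)^{2/5},\ (\bar\kappa L/\nu)^{1/2},\ (\bar\kappa L)^{2/3}\Big\}.\tag{4}$$
The implied constant is absolute. The algorithm uses polynomially many operations in $K,M,J,L$, and does not need to know $\nu$ or $\kappa$.

*Proof:* See Appendix C.

*Theorem 2 (Optimality of the exponent):* Fix rational $\alpha>0$ and $\beta\ge0$, and put
$$\eta=\min\Big\{\frac{1+2\beta}{3},\ \frac25,\ \frac{\alpha+\beta}{2},\ \frac{2\alpha}{3}\Big\}.\tag{5}$$
Under Assumption 1, for every $\epsilon\in(0,\eta)$, no randomized polynomial-time algorithm has ratio $K^{\eta-\epsilon}$ on the instances with $L\le K^\alpha$ and fill factor at least $K^{-\beta}$.

This holds even when $J=1$, there are no direct channels, all cascaded coefficients are $0$ or $\pm1$ times a common scalar, and $M\le\exp((\ln K)^{100})$.

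*Proof:* See Appendix F.

For bounded $J$ and $\kappa$, Theorem 1 gives ratio $O(K^\eta)$ on the same class. Hence (5) is the exact exponent under Assumption 1. The two extreme cases are:

| Channels (bounded $J$, $\kappa$) | Threshold for $V$ | Threshold for $b$ |
|---|---|---|
| Constant modulus | $\min\{K^{1/3},L^{1/2}\}$ | $\min\{K^{1/6},L^{1/4}\}$ |
| Arbitrary blockage | $\min\{K^{2/5},L^{2/3}\}$ | $\min\{K^{1/5},L^{1/3}\}$ |

The first term of (4) does not involve $\kappa$. So for bounded $J$, $\beta\le1/10$ and $\alpha\ge2/3$, the exponent $(1+2\beta)/3$ is exact with no restriction on dynamic range.

*Remark 2 (Rician fading):* In the simulation model of [1], a row is a path loss times $L$ independent products of two Rician variables. Each product has an exponential tail and exceeds a constant with constant probability. Let $T=\log(2KMJL)$.

With high probability, a union bound makes every peak $O(T)$ times its path loss. If $L$ exceeds a large multiple of $T$, Chernoff's bound makes every $\ell_1$ norm $\Omega(L)$ times its path loss. Otherwise $\nu\ge1/L$ holds trivially. Thus $\nu=\Omega(1/T)$, and the ratio is $O(JT\min\{K^{1/3},L^{1/2}\})$. No independence between links is needed.

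*Remark 3 (Weighted votes):* Weighting the votes replaces $V$ by $\max_{\mathbf w}(\sum_k w_k\Pi_k)^2/\|\mathbf w\|_2^2=\sum_k\Pi_k^2$. By Lemma 1, both theorems hold unchanged for this objective.

## IV. Candidate Search for Communication-Learning Co-Design

Index the nonzero rows of all matrices $\mathbf B_e$ by $i$, and let $\lambda_i=\|\mathbf a_i\|_\infty$. A set of rows is a matching if its devices are distinct and its sub-bands are distinct. A vector $\mathbf x$ in the polydisc *serves* $t>0$ if some matching of at least $t$ rows has $|\mathbf a_i\mathbf x|^2\ge t$ throughout.

### A. Steering and Random Phases

For each row we try the steering vector $\mathbf a_i^H/\lambda_i$. We also try the co-phasing vector $\mathbf u_i$, whose entries are $\overline{a_{il}}/|a_{il}|$, or zero where $a_{il}=0$.

Next we try a vector $\mathbf x$ of independent random signs. Since $\mathbb E|\mathbf a\mathbf x|^4\le3\|\mathbf a\|_2^4$, the Paley–Zygmund inequality gives
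$$\mathbb P\big[|\mathbf a\mathbf x|^2\ge\|\mathbf a\|_2^2/2\big]\ge1/12 .\tag{6}$$

### B. Sharing the Surface

The routine $\mathrm{Share}(t,r)$ scans the rows in order of nonincreasing $\lambda_i$. An element is *saturated* once it has been granted to $r$ rows. Row $i$ is accepted if its device and sub-band are unused and
$$\sum_{l\text{ unsaturated}}|a_{il}|\ge\sqrt{rt}.$$
It is then granted an inclusion-minimal set $\Omega_i$ of unsaturated elements with $\sum_{l\in\Omega_i}|a_{il}|\ge\sqrt{rt}$.

The routine stops and *succeeds* when $t$ rows have been accepted. It then draws independent random signs $\varepsilon_i$ and returns
$$x_l=P\Big(\frac1{4\sqrt r}\sum_{i:\,l\in\Omega_i}\varepsilon_iu_{il}\Big),\tag{7}$$
where $P$ is the projection onto the unit disc.

*Lemma 2:* If $\mathrm{Share}(t,r)$ succeeds, its output serves $t/64$ with probability at least $1/5$.

*Proof:* See Appendix B.

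### C. Implementation and Complexity

Write a candidate as $\mathbf x=(\boldsymbol\phi'+\boldsymbol\phi'')/2$, where the two vectors have entries $e^{\mathrm i\arg x_l}\big(|x_l|\pm\mathrm i\sqrt{1-|x_l|^2}\big)$. These entries have unit modulus. By the triangle inequality, every link satisfies
$$\max_{\boldsymbol\phi\in\{\pm\boldsymbol\phi',\pm\boldsymbol\phi''\}}\gamma_e(\boldsymbol\phi)\ge\max\{\|\mathbf B_e\mathbf x\|_2^2,\|\mathbf d_e\|_2^2\}.\tag{8}$$
So if $\mathbf x$ serves $t$, one of these four vectors has $h\ge t/4$.

**Algorithm 1**

1. Form $\mathbf a_i^H/\lambda_i$ and $\mathbf u_i$ for every row.
2. Draw 100 random sign vectors.
3. For all $t,r\in\{1,\dots,K\}$, run $\mathrm{Share}(t,r)$. On success, draw (7) 100 times.
4. Convert each candidate into four unit-modulus vectors as above.
5. Return the vector with the largest $h$, its maximizing matching, and equal powers.

There are $O(KMJ+K^2)$ candidates. Evaluating one takes $O(KMJL)$ arithmetic operations, including square roots, and at most $4KM$ bipartite matchings.

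## V. Hard Instances and Analysis

### A. Setup

We use the quasi-linear PCP theorem [19], in the form of [12, Theorem 6]. There are constants $\epsilon_0\in(0,1)$, $\Delta$ and $c$, and a polynomial-time map, with the following properties. It takes a 3-CNF formula with $n_0$ clauses to a 3-CNF formula $\Psi$ with $n=O(n_0\log^cn_0)$ clauses, in which each variable occurs at most $\Delta$ times. A satisfiable formula stays satisfiable. Otherwise, every assignment violates more than $\epsilon_0n$ clauses of $\Psi$.

Assume $n$ is large, and set
$$C=\lceil\log^{c+1}n\rceil,\quad w=\lceil n^{1/100}\rceil,\quad N=Cw^{11},\quad D=(Cw)^w,\quad \omega=\frac{\ln(8/\epsilon_0)}{w}.$$
Then $n/C=o(n_0)$, $w\le\ln D\le w^2$, and $n=D^{o(1)}$.

Fix a rational $\theta\in[0,1/2]$ and put $\theta_0=\min\{2\theta,1/2\}$. Define
$$G=\lfloor D^{1/(1-\theta_0)}\rfloor,\qquad \ell=GD,\qquad K=G^2D .$$
Thus $D\le G\le D^2$. The number $G$ will be the gap, up to a factor $G^{o(1)}$.

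### B. Devices and Lists

Let $Y$ be a set of $N$ *points*. Each point receives each clause independently with probability $w/N$. The *scope* of a point is the set of variables in its clauses. A *label* of a point is an assignment to its scope that satisfies its clauses.

Each device $k$ independently receives a uniform subset $H_k\subset Y$ of size $w^{10}$. A *label* $f$ of the device is an assignment to the union of these scopes that satisfies all their clauses. It induces a label $f(y)$ at each $y\in H_k$. If some device has no label, we declare $\Psi$ unsatisfiable.

By Chernoff's bound, with probability $1-o(1)$ every point has at most $2nw/N$ clauses. We abort otherwise. Each device therefore has at most $2^{6n/C}$ labels.

A *list family* gives each point $y$ a set $\Lambda_y$ of at most $\ell$ labels. Device $k$ is *exceptional* for the family if it has a label $f$ with $f(y)\in\Lambda_y$ for at least $18\omega|H_k|$ points $y\in H_k$.

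*Lemma 3 (List soundness):* Suppose $\Psi$ is unsatisfiable. With probability $1-o(1)$, every list family has fewer than $t_0=5nN\ell$ exceptional devices.

*Proof:* See Appendix D.

The agreement $18\omega$ exceeds the density $|H_k|/N=1/(Cw)$ by only a polylogarithmic factor. This is what makes the final exponents exact.

### C. Channels

Let $R$ be the largest odd integer not exceeding $D^2/G$. Put
$$\nu_0=D/G,\qquad \nu_1=1/\lceil G^\theta\rceil,\qquad L=\lceil n^2G^2\nu_1\rceil .$$
Since $G^{-\theta_0}\le\nu_0\le2G^{-\theta_0}$, we have
$$\nu_1^2\le\nu_0\le4\nu_1,\qquad \nu_0/3\le R/D\le\nu_0\le1 .\tag{9}$$

Each RIS element independently draws the following mutually independent objects:

- uniform tuples $\mathbf y_1,\dots,\mathbf y_R\in Y^w$;
- a random sign $\chi(i,\boldsymbol\sigma)$ for each $i\le R$ and each tuple $\boldsymbol\sigma$ of labels for the points of $\mathbf y_i$;
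- a random sign $\chi(k)$ for each device;
- a flag $\tau\in\{0,1\}$ with mean $\nu_1$.

Device $k$ *hits* if some $\mathbf y_i$ lies in $H_k^w$. For a label $f$ of device $k$, the element's coefficient is
$$a_{k,f}=\begin{cases}\chi(i,f(\mathbf y_i)),&\text{if $i$ is the first index with }\mathbf y_i\in H_k^w,\\ \tau\chi(k),&\text{if device $k$ does not hit.}\end{cases}\tag{10}$$
Only signs that are used need to be sampled. The $L$ elements together define row vectors $\mathbf a_{k,f}\in\{0,\pm1\}^L$.

Take $M=K2^{\lceil6n/C\rceil}$. For each device, put one of its labels on every sub-band, using each label at least $K$ times. A link of device $k$ carrying label $f$ has $\mathbf B_e=\zeta\mathbf a_{k,f}$ and $\mathbf d_e=0$, where $\zeta$ is a rational number in $[12,13]\cdot\sqrt{KG}/L$. Any choice of one label per device can then be realized by a matching.

### D. The Gap

*Proposition 1:* The construction takes time $2^{O(n/C)}$. With probability $1-o(1)$, it either correctly declares $\Psi$ unsatisfiable or outputs an instance with the following properties.

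1. $K=\Theta(G^{\max\{3-2\theta,\,5/2\}})$, $L=G^{2-\theta+o(1)}$ and $M\le\exp((\ln K)^{100})$. The fill factor is at least $G^{-\theta}/4$, and equals one if $\theta=0$.
2. If $\Psi$ is satisfiable, then $h(\boldsymbol\phi)=K$ for some $\boldsymbol\phi\in\{\pm1\}^L$.
3. If $\Psi$ is unsatisfiable, then $h(\boldsymbol\phi)\le KG^{-1+o(1)}$ throughout the polydisc.

*Proof:* See Appendix E.

*Remark 4:* For $\theta=0$, the coefficients are $\pm\zeta$ and $L=K^{2/3+o(1)}$. It is hard to tell whether one-bit phases can provide $\Omega(K)$ effective votes, or whether even tunable amplitudes provide at most $K^{2/3+o(1)}$. For $\theta=1/2$, both exponents $2/3$ become $3/5$.

## VI. Conclusion

For a fixed number of antennas and bounded dynamic range, we found the exact polynomial-time approximation exponent of the design problem in [1], assuming randomized ETH. Blockage alone raises the exponent in $K$ from $1/3$ to $2/5$.

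The lower bound is a worst-case statement about objective (1). It does not cover independent fading, channels with few delay taps, or $M$ polynomial in $K$. We also leave open the exact single-antenna exponent when the dynamic range is unbounded and the fill factor is very small.

## Appendix A: Proof of Lemma 1

Write $h=h(\boldsymbol\phi)$. Cauchy–Schwarz gives $V\le\sum_k\Pi_k^2$, and $\Pi_k^2\le\min\{1,\frac4\pi p_k\gamma_e\}$. By (3), at most $h$ assigned links have gain above $h$. The others contribute at most $\frac4\pi h$ in total, which proves the upper bound.

A maximizer of (3) has $t\ge h$ links, each of gain at least $h$. By concavity of erf on $[0,1]$, equal powers give
$$V\ge t\operatorname{erf}\big(\sqrt{h/t}\big)^2\ge\operatorname{erf}(1)^2h\ge0.7h.\qquad\blacksquare$$

## Appendix B: Proof of Lemma 2

Fix an accepted row $i$. For $l\in\Omega_i$, write the argument of $P$ in (7) as $z_l+\varepsilon_iv_l$, where $v_l=u_{il}/(4\sqrt r)$. Then $\mathbb E|z_l|^2\le1/16$, so $\mathbb P[|z_l|>3/4]\le1/9$. By Markov's inequality, with probability at least $7/9$ the elements with $|z_l|\le3/4$ carry at least half of $\sum_{l\in\Omega_i}|a_{il}|$.

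Let $\mathbf x^\pm$ be the outputs for $\varepsilon_i=\pm1$, with the other signs fixed. Then
$$\operatorname{Re}\,\mathbf a_i(\mathbf x^+-\mathbf x^-)=\sum_{l\in\Omega_i}|a_{il}|\operatorname{Re}\Big[\overline{u_{il}}\big(P(z_l+v_l)-P(z_l-v_l)\big)\Big].$$
Projection onto a convex set is monotone, so every summand is nonnegative. A summand equals $|a_{il}|/(2\sqrt r)$ when $|z_l|\le3/4$.

On the event above, the sum is therefore at least $\sqrt t/4$. One of the two values of $\varepsilon_i$ then gives $|\mathbf a_i\mathbf x|\ge\sqrt t/8$. So each accepted row has gain at least $t/64$ with probability at least $7/18>1/3$. It follows that at least $t/6$ rows do so with probability at least $1/5$. ∎

## Appendix C: Proof of Theorem 1

*Step 1: Reduction to rows.* Let $\boldsymbol\phi^*$ maximize $h$, with value $h^*>0$. Every link of its maximizing matching has $\|\mathbf d_e\|_2^2\ge h^*/4$ or $\|\mathbf B_e\boldsymbol\phi^*\|_2^2\ge h^*/4$. If at least half are of the first kind, (8) shows that any candidate yields $h\ge h^*/8$.

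Otherwise, keep the links of the second kind and choose the best antenna for each. With $s=h^*/(4J)\le K$, this gives a matching $\mathcal S$ of rows such that
$$|\mathcal S|\ge s,\qquad |\mathbf a_i\boldsymbol\phi^*|\ge\sqrt s\quad(i\in\mathcal S).$$
By Lemma 1 and (8), it suffices to find a candidate that serves $\Omega(s/\rho)$.

If $s/(20\rho)<1$, then $\mathbf u_i$ serves $s/(20\rho)$ for any $i\in\mathcal S$. So assume that $t=\lfloor s/(20\rho)\rfloor\ge1$, and put $r=\lfloor s/(4t)\rfloor\ge s/(8t)$.

*Step 2: Three good cases.* In each of the following cases, some candidate serves $t/64$ with probability at least $0.9$.

- (a) $\mathrm{Share}(t,t)$ or $\mathrm{Share}(t,r)$ succeeds. Apply Lemma 2.
- (b) At least $t$ rows of $\mathcal S$ have $\|\mathbf a_i\|_2^2\ge t$. By (6), each random sign vector serves $t/24$ with probability at least $1/23$.
- (c) For some row $j$, at least $t$ rows $i\in\mathcal S$ have $|\mathbf a_i\mathbf a_j^H|/\lambda_j\ge\sqrt t$. Use the steering vector of row $j$.

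Suppose that none of these holds. We show that $s/t\le16\rho$, contradicting the choice of $t$.

In each failed run of Share, at most $2t$ rows of $\mathcal S$ have a device or sub-band in common with an accepted row. Remove these rows for both runs, and remove the rows with $\|\mathbf a_i\|_2^2\ge t$. The remaining set $\mathcal S'$ has size at least $|\mathcal S|-5t\ge|\mathcal S|/2$.

Both runs rejected every row of $\mathcal S'$ because its unsaturated elements carried too little mass. No element becomes saturated in a failed run of $\mathrm{Share}(t,t)$. Hence
$$\|\mathbf a_i\|_2^2<t,\qquad \|\mathbf a_i\|_1\le W:=\min\{t,\sqrt{tL}\}\qquad(i\in\mathcal S').\tag{11}$$
Since $\rho\ge\min\{s^{1/3},L^{1/2}\}$ and $t\le s/\rho$, we have $\sqrt t\,W\le s\le|\mathcal S|$.

*Step 3: A correlation inequality.* Let $\mathcal R\subseteq\mathcal S'$ be nonempty and let $Z$ be a set of elements. Suppose that every $i\in\mathcal R$ has $\lambda_i\le\Lambda$ and $|\sum_{l\in Z}a_{il}\phi^*_l|\ge\sqrt s/2$.

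Choose unit scalars $\psi_i$ that make these sums positive, and put $\boldsymbol\mu=\sum_{i\in\mathcal R}\psi_i\mathbf a_i$. Cauchy–Schwarz on $Z$, followed by (11) and the failure of (c), gives
$$\frac{|\mathcal R|^2s}{4|Z|}\le\|\boldsymbol\mu\|_2^2\le\Lambda\sum_{j\in\mathcal R}\sum_{i\in\mathcal R}\frac{|\mathbf a_i\mathbf a_j^H|}{\lambda_j}\le\Lambda|\mathcal R|\big(|\mathcal S|\sqrt t+tW\big).$$
Therefore
$$|\mathcal R|\,s\le8|\mathcal S|\sqrt t\,\Lambda|Z| .\tag{12}$$

*Step 4: Three terms of (4).* Take $\mathcal R=\mathcal S'$ and let $Z$ contain all elements. Then (12) gives
$$s\le16\sqrt t\,L\max_{i\in\mathcal S'}\lambda_i .$$
By (2), $\|\mathbf a_i\|_2^2\ge\lambda_i\|\mathbf a_i\|_1/\kappa$. Also $\|\mathbf a_i\|_2^2\ge\|\mathbf a_i\|_1^2/L\ge\nu\lambda_i\|\mathbf a_i\|_1$. With (11), this gives $\lambda_i\|\mathbf a_i\|_1\le\bar\kappa t$.

Since $\|\mathbf a_i\|_1\ge\max\{\nu L\lambda_i,\sqrt s\}$, we obtain
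$$\lambda_i\le\min\Big\{\frac t{\nu L},\ \sqrt{\frac{\bar\kappa t}{\nu L}},\ \frac{\bar\kappa t}{\sqrt s}\Big\}.$$
Substituting these three bounds shows that $s/t$ is at most each of $16^{2/3}(K/\nu^2)^{1/3}$, $16(\bar\kappa L/\nu)^{1/2}$ and $(16\bar\kappa L)^{2/3}$.

*Step 5: The remaining term.* Consider $\mathrm{Share}(t,r)$, and put $A=\sqrt{rt}\le\sqrt s/2$. For each integer $q$, let
$$\mathcal R_q=\{i\in\mathcal S':2^{q-1}<\lambda_i\le2^q\}.$$
Let $Z_q$ be the set of saturated elements after all rows with $\lambda_i>2^{q-1}$ have been scanned. A row of $\mathcal R_q$ has $\ell_1$ mass less than $A$ outside $Z_q$. Thus (12) applies to $\mathcal R_q$ and $Z_q$ with $\Lambda=2^q$.

If $\mathcal R_q$ is nonempty, (11) gives $2^{q-1}<\sqrt t\le A$. Also $r|Z_q|\le\sum_j|\Omega_j|$, where the sum is over accepted rows with $\lambda_j>2^{q-1}$. Minimality of $\Omega_j$ gives $(|\Omega_j|-1)\lambda_j/\kappa<A$, so $\min\{\lambda_j,A\}|\Omega_j|\le2\kappa A$. Summing over the nonempty classes,
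$$\sum_q2^q|Z_q|\le\frac4r\sum_{j\text{ accepted}}\min\{\lambda_j,A\}|\Omega_j|\le\frac{8\kappa tA}{r}\le\frac{23\kappa t^2}{\sqrt s}.$$
Summing (12) over $q$ now yields $s^{3/2}\le368\kappa t^{5/2}$. Hence $s/t\le11(\kappa K)^{2/5}$.

Together with Step 4, this proves $s/t\le16\rho$, the desired contradiction. ∎

## Appendix D: Proof of Lemma 3

*Step 1: Properties of the points.* With probability $1-o(1)$, the following two properties hold.

- (P1) The scopes of any two distinct points share at most $4\Delta^2nw^2/N^2$ variables.
- (P2) Every set of at least $\omega N$ points holds all but $\epsilon_0n/4$ of the clauses.

For (P1), the expected intersection is at most $3n(\Delta w/N)^2$. Resampling the memberships of one clause changes it by at most three. Since $nw^2/N^2=n^{0.8-o(1)}$, McDiarmid's inequality and a union bound apply.

For (P2), a fixed set misses each clause independently with probability at most $e^{-\omega w}=\epsilon_0/8$. The failure probability is $e^{-\Omega(n)}$, and there are only $2^N$ sets. Fix points with both properties.

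*Step 2: Containers.* Fix a list family and let $U=\{(y,\sigma):\sigma\in\Lambda_y\}$. Two members of $U$ are *compatible* if they agree on their common variables.

For $F\subseteq U$, let $\mathcal C(F)$ consist of the members compatible with all of $F$. Let $n_y(F)$ count those at point $y$. Define
$$\Phi(F)=\frac1N\sum_y\ln(1+n_y(F)),\qquad \xi=\frac{\epsilon_0}{32\Delta^3w^2},$$
$$\mathcal D(F)=\{u\in\mathcal C(F):\Phi(F\cup\{u\})>\Phi(F)-\xi\}.$$

Every pairwise compatible set $I\subseteq U$ lies in $\mathcal D(F)$ for some $F$ with $|F|\le\ln(1+\ell)/\xi$. Indeed, start with $F=\emptyset$ and repeatedly add a member of $I\setminus\mathcal D(F)$. The inclusion $I\subseteq\mathcal C(F)$ persists, and each addition lowers $\Phi\in[0,\ln(1+\ell)]$ by at least $\xi$.

Since $\ln(N\ell)=O(w^2)$, there are only $e^{O(w^6)}$ sets $F$ of this size.

*Step 3: Containers occupy few points.* Let $Y(F)$ be the set of points occurring in $\mathcal D(F)$. We claim that $|Y(F)|\le3\omega N$.

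Otherwise $Y(F)$ contains disjoint sets $Y_1,Y_2$, each of size at least $\omega N$. For $y\in Y_1$, choose $(y,f_y)\in\mathcal D(F)$. For $y'\in Y_2$, choose $(y',g_{y'})$ uniformly among the members of $\mathcal C(F)$ at $y'$.

For integers $x\ge1$ and $0\le x'\le x$, we have $\ln\frac{1+x}{1+x'}\ge\frac{x-x'}{2x}$. By the definition of $\mathcal D(F)$, each $f_y$ therefore conflicts with fewer than $2\xi N$ of the $g_{y'}$ in expectation. Fix a choice with at most $2\xi N^2$ conflicting pairs.

Give each variable in a scope of $Y_2$ its value under one such $g_{y'}$, and set the other variables arbitrarily. By (P2), at most $\epsilon_0n/2$ clauses are missed by $Y_1$ or by $Y_2$.

Any other violated clause is satisfied by some $f_y$, and all its variables took their values from labels $g_{y'}$. It therefore contains a variable in the common scope of a conflicting pair. By (P1), the number of such clauses is at most
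$$2\xi N^2\cdot\frac{4\Delta^2nw^2}{N^2}\cdot\Delta=\frac{\epsilon_0n}{4}.$$
The assignment violates fewer than $\epsilon_0n$ clauses, which is impossible. This proves the claim.

*Step 4: Random devices.* The pairs $(y,f(y))\in U$ induced by one device label are pairwise compatible. So an exceptional device has $|H_k\cap Y(F)|\ge x:=\lceil18\omega w^{10}\rceil$ for one of the sets $F$ counted in Step 2. For fixed $F$, this has probability at most
$$\binom{w^{10}}{x}(3\omega)^x\le2^{-x}.$$
A device is thus exceptional with probability at most $e^{O(w^6)}2^{-18w^9}\le1/(2K)$, where we used $K\le D^5$.

The devices are independent, so at least $t_0$ are exceptional with probability at most $2^{-t_0}$. Each label has at most $3n$ bits, so there are at most $2^{4nN\ell}$ list families. A union bound completes the proof. ∎

## Appendix E: Proof of Proposition 1

*Step 1: Size and fill factor.* The logarithms of $K$, $L$ and $R$ are $O(w^2)$, which gives the running time. For large $n$, we have $\ln(1+KM)\le n\le(\ln K)^{100}$. The formulas for $K$ and $L$ follow from their definitions.

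Fix the points and the sets $H_k$. A uniform tuple lies in $H_k^w$ with probability $1/D$. Since $R\le D$,
$$\frac R{2D}\le\mathbb P[\text{device $k$ hits}]\le\nu_0 .\tag{13}$$
By (9), each coefficient is nonzero with probability in $[\nu_1,5\nu_1]$, and $\nu_1L\ge n^2$. Chernoff's bound shows that, except with probability $e^{-\Omega(n^2)}$, every $\mathbf a_{k,f}$ has between $\nu_1L/2$ and $10\nu_1L$ nonzero entries. If $\theta=0$, then $\tau=1$ always and no entry vanishes. This proves part 1.

*Step 2: Satisfiable formulas.* Let $z$ satisfy $\Psi$, and label every device by the restriction of $z$. At each element, set
$$\phi=\operatorname{sign}\sum_{i=1}^R\chi(i,z(\mathbf y_i)).$$
A sum $X$ of $R$ independent random signs has $\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}\ge\sqrt{R/3}$. So each summand has correlation at least $1/\sqrt{3R}$ with $\phi$. The second case of (10) contributes zero in expectation. By (13) and $R\ge D^2/(3G)$,
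$$\mathbb E[a_{k,z}\phi]\ge\frac R{2D}\cdot\frac1{\sqrt{3R}}\ge\frac1{6\sqrt G}.$$

The variance is at most $5\nu_1$, and $G^{-1/2}\le2\nu_1$. Bernstein's inequality gives $\mathbf a_{k,z}\boldsymbol\phi\ge L/(12\sqrt G)$ for all $k$, except with probability $Ke^{-\Omega(n^2)}$. Every device then has gain at least $K$, which proves part 2.

*Step 3: Unsatisfiable formulas, one element.* Assume the conclusion of Lemma 3, and put
$$\Gamma=D(18\omega)^w=\big(18C\ln(8/\epsilon_0)\big)^w=G^{o(1)}.$$
Take any set $\mathcal T$ of $t\ge2t_0$ devices, with one label $f_k$ each. We claim that some nonempty $\mathcal T'\subseteq\mathcal T$ satisfies
$$\mathbb E\Big|\frac1{|\mathcal T'|}\sum_{k\in\mathcal T'}a_{k,f_k}\Big|\le\frac{2\Gamma}{G},\tag{14}$$
where the expectation is over one fresh element.

Let $\Lambda_y$ contain the labels induced at $y$ by more than $t/\ell$ devices of $\mathcal T$. This is a list family. Let $\mathcal T'$ consist of the nonexceptional devices of $\mathcal T$, so that $t':=|\mathcal T'|\ge t/2\ge\ell$. Split the sum in (14) into three parts.

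*(i) The first hit has all $w$ labels in their lists.* Given a hit, the first tuple hit is uniform on $H_k^w$. For each device, this case thus has probability at most $\nu_0(18\omega)^w=\Gamma/G$. It contributes at most $\Gamma/G$ to (14).

*(ii) The first hit has a label outside its list.* Given the tuples, these terms sum to $\sum_{i,\boldsymbol\sigma}m_{i,\boldsymbol\sigma}\chi(i,\boldsymbol\sigma)$, where $m_{i,\boldsymbol\sigma}$ counts devices. The devices counted by one $m_{i,\boldsymbol\sigma}$ share an unlisted label, so $m_{i,\boldsymbol\sigma}\le t/\ell$. By (13), the sum has second moment at most $(t/\ell)t'\nu_0$. The contribution is at most $\sqrt{2\nu_0/\ell}=\sqrt2/G$.

*(iii) There is no hit.* The signs $\chi(k)$ are independent, and these terms vanish unless $\tau=1$. By (9), the contribution is at most $\nu_1/\sqrt{t'}\le\sqrt{\nu_0/\ell}=1/G$.

Since $\Gamma\ge3$, the three bounds prove (14).

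*Step 4: All elements.* Let $\boldsymbol\pi$ range over nonnegative weights of total mass at most one on the pairs $(k,f)$. Define
$$\mathcal X=\sup_{\boldsymbol\pi}\Big(\frac1L\Big\|\sum_{k,f}\pi_{k,f}\mathbf a_{k,f}\Big\|_1-\mathbb E\Big|\sum_{k,f}\pi_{k,f}a_{k,f}\Big|\Big)\ge0 .$$
We use three standard facts [20, Lemmas 26.2, 26.9 and 26.8]:

- The expected uniform deviation of an i.i.d. average is at most twice the expected Rademacher average.
- Applying a 1-Lipschitz function coordinate-wise does not increase the Rademacher average.
- For a finite set $\mathcal V$ and independent random signs $\boldsymbol\varepsilon$, we have $\mathbb E\max_{\mathbf v\in\mathcal V}\langle\boldsymbol\varepsilon,\mathbf v\rangle\le\max_{\mathbf v\in\mathcal V}\|\mathbf v\|_2\sqrt{2\ln|\mathcal V|}$.

After the second fact removes the absolute value, the supremum is attained at zero or at a single pair $(k,f)$. Step 1 gives $\mathbb E\max_{k,f}\|\mathbf a_{k,f}\|_2^2=O(\nu_1L)$. Therefore
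$$\mathbb E\mathcal X=O\Big(\sqrt{\nu_1\ln(1+KM)/L}\Big)=O\big(1/(G\sqrt n)\big).$$
By Markov's inequality, $\mathcal X\le1/G$ with probability $1-o(1)$. On this event, every set of at least $2t_0$ labelled devices has a nonempty subset whose average row has $\ell_1$ norm at most $3\Gamma L/G$.

Now let $\boldsymbol\phi$ lie in the polydisc. Suppose that $8t_0$ devices have labels with $|\mathbf a_{k,f}\boldsymbol\phi|>5\Gamma L/G$. The rows are real. So for one $\mathbf x\in\{\pm\operatorname{Re}\boldsymbol\phi,\pm\operatorname{Im}\boldsymbol\phi\}$, at least $2t_0$ of them satisfy $\mathbf a_{k,f}\mathbf x>3\Gamma L/G$. Every average of these rows then has $\ell_1$ norm above $3\Gamma L/G$, a contradiction. Hence
$$h(\boldsymbol\phi)\le\max\{8t_0,\ (5\zeta\Gamma L/G)^2\}=KG^{-1+o(1)},$$
because $t_0=5nNK/G$. This proves part 3. ∎

## Appendix F: Proof of Theorem 2

Apply Proposition 1 with $\theta=\min\{1/2,\beta/\eta\}$. By (5),
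$$\max\{3-2\theta,\ 5/2\}\le1/\eta,\qquad 2-\theta\le\alpha/\eta,\qquad\theta\le\beta/\eta .$$
Choose a rational $\eta'\in(\eta-\epsilon,\eta)$. Add devices with zero channels until there are $K'=\lceil G^{1/\eta'}\rceil$ devices. This changes neither $h$ nor the fill factor.

For large $n$, the instance has $L\le(K')^\alpha$ and fill factor at least $(K')^{-\beta}$. When $\beta=0$, the latter uses the exact fill factor for $\theta=0$.

By Lemma 1, the optimal values in the satisfiable and unsatisfiable cases differ by a factor of at least
$$G^{1-o(1)}=(K')^{\eta'-o(1)}.$$
Suppose a polynomial-time algorithm had ratio $(K')^{\eta-\epsilon}$. Evaluating its output to within a factor of two would distinguish the two cases, and a constant number of repetitions would give bounded error. The total time would be $2^{O(n/C)}=2^{o(n_0)}$, contradicting Assumption 1. ∎
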